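\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Cost of Truthful Energy Balancing in Optimization-Based Markets with Binding Network Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Demand response protocols commonly rely on consumers not misreporting their costs. This paper studies what a utility company must pay to make truthful behavior optimal. The model has $k$ binding linear network constraints and quadratic costs with public curvatures and unrestricted private linear terms. We measure the worst-case average payment for an imbalance of either sign. Consider all truthful, voluntary mechanisms whose dispatch minimizes the reported linear cost plus an arbitrary penalty. We prove that one nodal-price bidding market is optimal among them within a factor $O(k^2)$, whatever the network, the curvatures and the number of consumers. It is also exactly optimal, to second order, among truthful, voluntary mechanisms that have a differentiable dispatch and no deficit at zero imbalance. The least cost in the first class is governed by an index $\rho$ that counts competitors per constraint. If a reserve quantity $z$ costs $\|z\|^2/\eps$, then as $\eps\to0$ the least cost is bounded for $\rho>2$, has order $\eps^{-m/(m+1)}$ for $\rho=2$, and has order $1/\eps$ for $\rho<2$. The integer $m$ is the depth to which local duopolies are nested, and every depth occurs on a radial feeder. An example with four consumers shows that the restrictions on the dispatch cannot both be dropped.
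\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEsetlabelwidth{$K_n,\Lambda_n$}]
\item[DSO] Distribution System Operator
\item[$N,k$] numbers of consumers and binding constraints
\item[$A_n$] network sensitivities of consumer $n$
\item[$H_n,b_n$] public curvature, private linear cost
\item[$r,z,\eps$] requirement, reserve use, reserve parameter
\item[$x_n,t_n,u_n$] flexibility, payment, profit
\item[$\cE,\cR$] bill, worst-case balancing cost
\item[$K_n,\Lambda_n$] bid curvature, price impact
\item[$M$] slope of aggregate supply
\item[$\rho,m$] competition index, depth
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{A}{utility} company that buys balancing services does not know its consumers' costs, and the network limits which consumers can replace one another. Chen, Shomalzadeh, Scherpen and Monshizadeh \cite{chen} proposed a market for this setting in which consumers bid the intercepts of linear supply functions. They showed that the equilibrium dispatch minimizes the true cost plus a quadratic term, and gave a decentralized clearing algorithm. They also simulated a consumer that runs the algorithm with false cost parameters, and argued that ignorance of the rivals' costs weakens the motive to do so. We ask what it costs to turn this observation into a guarantee, and on which networks that cost is finite.

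Much is known about particular bidding formats. In a single market with inelastic demand, a linear supply function equilibrium needs three participants \cite{km,kyle}. Linear equilibria of interconnected markets, and their ex post optimality, are studied in \cite{mr,bizzarri}. Transmission constraints are treated in \cite{wilson,hp}, and efficiency bounds for scalar bids on networks are given in \cite{lb,xbw}. When such an equilibrium fails to exist or has high prices, these works leave open whether another market design would do better.

Mechanism design addresses that question in other settings. Efficient bilateral trade requires a subsidy \cite{ms}, and the overpayment of truthful procurement has been studied for set systems \cite{kkt}. Closest to our work, Andreyanov and Sadzik \cite{as} give tight asymptotic efficiency bounds for ex post truthful, voluntary exchange without a deficit. We are not aware of a result that identifies the least payment under a general system of linear constraints.

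We give such a result for quadratic costs with public curvatures and a fixed set of binding constraints. Its main class of mechanisms is suggested by the equilibrium characterization in \cite{chen}: the dispatch minimizes the reported linear cost plus a penalty. We let the penalty be arbitrary and place no restriction on the form of the payments. The contributions are the following.
\begin{itemize}
\item \textit{Lower bounds across mechanisms:} No truthful, voluntary mechanism in this class beats one explicit nodal-price market by more than a factor $631k^2$. No continuity is assumed. Among mechanisms with a differentiable dispatch and no deficit at zero imbalance, the same market is exactly optimal to second order (Theorem~\ref{th:lower}).
\item \textit{A cost law:} Without a reserve, the main class can meet every requirement at finite worst-case cost exactly when a network index exceeds two. With a scarce reserve, we find the order of the least cost on every network. Its exponent is one of $0,\frac12,\frac23,\frac34,\dots,1$ (Theorem~\ref{th:law}).
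\item \textit{Sharpness of the model:} Every exponent occurs on a radial feeder. On one network of index two, a mechanism outside both classes has finite cost without a reserve (Proposition~\ref{pr:curl}).
\end{itemize}

Several ingredients come from earlier work. The slope equation \eqref{eq:fp} and its monotone iteration are standard \cite{mr,bizzarri}, and the potential \eqref{eq:Psi} is a matrix analogue of the one in \cite{bizzarri}. The dimension count defining our index is that of Brascamp--Lieb theory \cite{bcct}. Fractional exponents of the same origin occur for the Dyson equation of structured random matrices \cite{kr}, and Kargin relates them to a Loewy length (see \cite[Remark~6.3]{kargin}). Lemma~\ref{le:rate} is the counterpart for our equation, and we prove it directly. The touching argument in Theorem~\ref{th:lower} is borrowed from viscosity solutions \cite{cil}.

Section~II sets up the model, and Section~III states the results. Section~IV gives the clearing algorithm, Section~V treats radial feeders, and Section~VI concludes. The longer proofs are in the Appendix.

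\textit{Notation and preliminaries:} We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_M^2=v^\top Mv$, and $\col(\cdot)$ for vertical stacking. The relation $f\asymp g$ means that $f/g$ stays between two positive constants as $\eps\to0$. These constants may depend on the network and the curvatures.

\section{System model}
\subsection{Market model}
Consumer $n\in\{1,\dots,N\}$ changes its day-ahead schedule by $x_n\in\R^{d_n}$. Both signs are allowed, and $d_n>1$ covers several sites or time slots. Costs and payments are measured net of day-ahead prices.

\begin{assumption}\label{as:cost}
The cost of consumer $n$ is
\begin{equation}
C_n(x_n)=\tfrac12x_n^\top H_nx_n+b_n^\top x_n,
\end{equation}
where $H_n\succ0$ is public and $b_n\in\R^{d_n}$ is private and unrestricted.
\end{assumption}

The utility company has a requirement $r\in\R^k$. It may cover a part $z$ from a reserve at cost $\|z\|^2/\eps$. The value $\eps=0$ means that $z=0$ is imposed. A \emph{mechanism} maps the reports $b=\col(b_n)$ and $r$ to a dispatch $(x,z)$ and payments $t_n$, subject to
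\begin{equation}\label{eq:net}
Ax+z=r,\qquad A=[A_1\ \cdots\ A_N].
\end{equation}
We call it \emph{truthful} if, for all $(b,r)$, the true report maximizes each profit $u_n=t_n-C_n(x_n)$ and this profit is nonnegative. Thus the term includes voluntary participation. An iterative protocol induces a truthful mechanism if following it is always voluntary and optimal against followers, since a consumer can always imitate another cost.

Put $c(x,z)=\frac12\sum_nx_n^\top H_nx_n+\|z\|^2/\eps$. The bill of the utility company is
\begin{equation}\label{eq:bill}
\cE(b,r)=\sum_nt_n+\frac{\|z\|^2}{\eps}=\sum_nu_n+c(x,z)+b^\top x.
\end{equation}
Imbalances caused by forecast errors come with either sign. We therefore evaluate a mechanism by its \emph{balancing cost}
\begin{equation}
\cR(r)=\sup_b\ \tfrac12\big(\cE(b,r)+\cE(b,-r)\big).
\end{equation}
This is the expected bill for the requirement $\pm r$ under the least favorable private costs. A common price level cancels from it.

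A mechanism is \emph{optimization-based} if, for each $r$, there is a function $\varphi_r$ with values in $\R\cup\{+\infty\}$ such that, for every $b$, the dispatch attains a finite minimum of
\begin{equation}\label{eq:opt}
b^\top x+\varphi_r(x,z)\quad\text{subject to \eqref{eq:net}}.
\end{equation}
The penalty may be nonconvex or discontinuous. This covers least-cost dispatch, the dispatch rule of \cite[Lemma~2]{chen}, winner-take-all auctions, and such rules with added fees, capacity limits or minimum block sizes. A mechanism is \emph{smooth} if its dispatch is differentiable at $(b,r)=(0,0)$.

\subsection{Physical network model}
\begin{assumption}
The network enters through the fixed linear equations \eqref{eq:net}.
\end{assumption}
In the linear power flow model used in \cite{chen}, flows and voltages are affine in $x$. One row of \eqref{eq:net} is the energy balance. The others are limits that bind in the day-ahead schedule and that the DSO holds at their bounds. The vector $r$ contains the load adjustment and the corrections that these limits need after forecast errors.

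A multiplier $\mu\in\R^k$ gives consumer $n$ the nodal price $A_n^\top\mu$. For a subspace $V\subseteq\R^k$ of multipliers, define
\begin{equation}
\nu(V)=\sum_n\dim(A_n^\top V),\qquad \rho=\min_{V\neq0}\frac{\nu(V)}{\dim V}.
\end{equation}
When all $d_n=1$, $\nu(V)$ counts the consumers whose prices move with $V$. Without congestion, $\rho=N$ in that case.

Suppose that $\rho=2$, and call $V$ \emph{tight} if $\nu(V)=2\dim V$. Since $\nu$ is submodular, sums and intersections of tight subspaces are tight. Let $V_0=0$. Let $V_j$ be the sum of all tight subspaces that are minimal among those strictly containing $V_{j-1}$. The chain
\begin{equation}\label{eq:chain}
0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_m
\end{equation}
ends at the largest tight subspace. We call $m$ the \emph{depth}.

\section{Game formulation and analysis}
\subsection{Game formulation}
We keep the intercept bids of \cite{chen}, but give each consumer its own slope and pay nodal prices. For positive definite matrices $K_n$, put
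\begin{equation}
\begin{aligned}
M&=\eps I+\textstyle\sum_nA_nK_n^{-1}A_n^\top,\\
\Lambda_n(K)&=A_n^\top\big(M-A_nK_n^{-1}A_n^\top\big)^{-1}A_n.
\end{aligned}
\end{equation}
Minimizing a quadratic form under linear constraints gives
\begin{align}
r^\top M^{-1}r&=\min_{Ax+z=r}\ \sum_nx_n^\top K_nx_n+\frac{\|z\|^2}{\eps},\label{eq:var1}\\
\xi^\top\Lambda_n(K)\xi&=\min_{\substack{Ax+z=0\\x_n=\xi}}\ \sum_{i\neq n}x_i^\top K_ix_i+\frac{\|z\|^2}{\eps}.\label{eq:var2}
\end{align}
The slopes are chosen to satisfy
\begin{equation}\label{eq:fp}
K_n=H_n+\Lambda_n(K),\qquad n=1,\dots,N.
\end{equation}

\begin{lemma}\label{le:fp}
For $\eps>0$, equation \eqref{eq:fp} has a unique positive definite solution, and its matrix $M=M_\eps$ is nondecreasing in $\eps$. If $\rho>2$, this solution converges as $\eps\to0$ to a solution for $\eps=0$, with $M_0\succ0$.
\end{lemma}
The Appendix contains the proof. From now on, $K_n$, $\Lambda_n$ and $M$ refer to this solution.

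In the \emph{nodal market}, consumer $n$ bids $\beta_n$. The DSO chooses $\mu$ so that \eqref{eq:net} holds with
\begin{equation}\label{eq:market}
x_n=K_n^{-1}A_n^\top\mu+\beta_n,\qquad z=\eps\mu,
\end{equation}
and consumer $n$ is paid $t_n=\mu^\top A_nx_n$.

\begin{proposition}\label{pr:market}
Let $\eps>0$, or let $\eps=0$ and $\rho>2$. The bid $\beta_n=-K_n^{-1}b_n$ is a dominant strategy. The resulting mechanism is truthful, optimization-based and smooth, and
\begin{equation}\label{eq:marketcost}
u_n=\tfrac12x_n^\top(H_n+2\Lambda_n)x_n,\qquad \cR(r)=r^\top M^{-1}r.
\end{equation}
\end{proposition}
\begin{proof}
Fix the other bids. By \eqref{eq:net} and \eqref{eq:market}, the price $p_n=A_n^\top\mu$ equals a constant minus $\Lambda_nx_n$. The profit is thus strictly concave in $x_n$. It is maximal exactly when $p_n-b_n=(H_n+\Lambda_n)x_n$, which the stated bid enforces. Substitution gives $u_n$.

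The dispatch is linear in $(b,r)$ and solves \eqref{eq:opt} with $\varphi_r=\frac12\sum_nx_n^\top K_nx_n+\|z\|^2/(2\eps)$. Finally, $\cE=\mu^\top r$ with $\mu=M^{-1}(r+\sum_nA_nK_n^{-1}b_n)$. The terms in $b$ cancel between $r$ and $-r$.
\end{proof}

\subsection{Cost analysis}
Our main result says that the cost in \eqref{eq:marketcost} cannot be avoided by redesigning the market within either class.

\begin{theorem}\label{th:lower}
Let $\eps>0$, and consider any truthful mechanism.
\begin{enumerate}[label=\roman*)]
\item If it is optimization-based, then for every $r$,
\begin{equation}
\cR(r)\ \ge\ \frac{r^\top M_\eps^{-1}r}{631\,k^2}.
\end{equation}
\item If it is smooth and $\cR(0)\le0$, then for every $r$,
\begin{equation}
\liminf_{s\to0}\frac{\cR(sr)}{s^2}\ \ge\ r^\top M_\eps^{-1}r.
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in the Appendix. For part i), we show that the optimal value of \eqref{eq:opt} cannot grow much faster in $b$ than that of the nodal market without a large deficit at some $b$. Slow growth makes the dispatch insensitive to reports, and an insensitive dispatch leaves large profits to the consumers.

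\begin{remark}
Both bounds persist if the costs contain further public nonnegative terms, such as start-up costs. Subtracting these terms from $t_n$ preserves truthfulness and lowers the bill. The bounds also cover lotteries whose mean dispatch belongs to the class in question. Replace the lottery by its mean, and subtract the saving in expected cost from $t_n$.
\end{remark}

It remains to determine the size of $M_\eps^{-1}$.

\begin{lemma}\label{le:rate}
We have $\|M_\eps^{-1}\|\asymp\eps^{-e}$, where $e=0$ if $\rho>2$, $e=m/(m+1)$ if $\rho=2$, and $e=1$ if $\rho<2$.
\end{lemma}
This lemma is also proved in the Appendix. Let $\cR^\star(\eps)$ be the infimum of $\sup_{\|r\|=1}\cR(r)$ over all truthful optimization-based mechanisms.

\begin{theorem}\label{th:law}
As $\eps\to0$,
\begin{equation}
\cR^\star(\eps)\asymp
\begin{cases}
1&\text{if }\rho>2,\\
\eps^{-m/(m+1)}&\text{if }\rho=2,\\
\eps^{-1}&\text{if }\rho<2.
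\end{cases}
\end{equation}
For $\eps=0$, a truthful optimization-based mechanism with $\cR(r)<\infty$ for all $r$ exists if and only if $\rho>2$. If $\rho\le2$, every truthful optimization-based mechanism for $\eps=0$ has $\cR(r)=\infty$ for all $r$ outside a proper subspace.
\end{theorem}
\begin{proof}
Proposition~\ref{pr:market} and Theorem~\ref{th:lower} place $\cR^\star(\eps)$ between $\|M_\eps^{-1}\|/(631k^2)$ and $\|M_\eps^{-1}\|$. Lemma~\ref{le:rate} gives the orders.

If $\rho>2$, the nodal market works at $\eps=0$. If $\rho\le2$, the monotone limit of $M_\eps$ annihilates some $v\neq0$. Hence
\begin{equation}\label{eq:cs}
r^\top M_\eps^{-1}r\ge(v^\top r)^2/(v^\top M_\eps v)
\end{equation}
diverges whenever $v^\top r\neq0$. A mechanism with $z=0$ is admissible for every $\eps>0$, so Theorem~\ref{th:lower} applies to it for all $\eps$.
\end{proof}

\begin{remark}
Using only the reserve costs $\|r\|^2/\eps$. For a fixed network with $\rho<2$, no truthful optimization-based market improves on this by more than a constant factor in the worst direction.
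\end{remark}

The threshold does not extend to all mechanisms.

\begin{proposition}\label{pr:curl}
There is a system with $N=4$, $k=2$ and $\rho=2$ that admits, for $\eps=0$, a truthful mechanism with a Lipschitz dispatch and $\cR(r)=O(\|r\|^2)$.
\end{proposition}
The construction, given in the Appendix, adds a small rotational field to a linear dispatch.

\section{Algorithm design}
Algorithm~\ref{alg} implements the nodal market. The slopes depend on neither $b$ nor $r$, so they can be computed in advance. Consumers need no information about the network, the requirement or each other. Their bids do reveal $b_n$ to the DSO.

\begin{algorithm}
\caption{Slope calibration and market clearing}\label{alg}
\textbf{Calibration:} The DSO sets $K^{(0)}_n=H_n$ and iterates
\[K_n^{(\ell+1)}=H_n+\Lambda_n(K^{(\ell)}).\]
It sends the limit $K_n$ to consumer $n$.

\textbf{Clearing:}
\begin{enumerate}[leftmargin=*]
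\item Each consumer sends $\beta_n=-K_n^{-1}b_n$.
\item The DSO solves $M\mu=r-\sum_nA_n\beta_n$.
\item The dispatch is \eqref{eq:market}, and consumer $n$ receives $\mu^\top A_nx_n$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:alg}
Let $K$ be any positive definite solution of \eqref{eq:fp}, and choose $\sigma\in(0,1]$ with $H_n\succeq\sigma K_n$ for all $n$. Then
\begin{equation}
\big(1-(1-\sigma)^{\ell+1}\big)K_n\preceq K_n^{(\ell)}\preceq K_n.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:var2}, $\Lambda_n$ is monotone and $\Lambda_n(\theta K)\succeq\theta\Lambda_n(K)$ for $\theta\in(0,1]$. Monotonicity gives the upper bound. If $K_n^{(\ell)}\succeq\theta K_n$ for all $n$, then
\[K_n^{(\ell+1)}\succeq\theta K_n+(1-\theta)H_n\succeq\big(1-(1-\theta)(1-\sigma)\big)K_n.\]
The lower bound follows by induction.
\end{proof}

The dispatch is linear in $(b,r)$. Limits that are slack in the day-ahead schedule therefore remain satisfied when $(b,r)$ is small enough.

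\section{Case study}
We compute $\rho$ and $m$ for radial feeders with $d_n=1$ and fixed reactive injections.

\subsection{Line limits}
Suppose that only line limits bind. The congested lines cut the feeder into $k$ zones, and after row operations $A_n$ is the indicator of the zone of consumer $n$. Then $\rho$ is the smallest number of consumers in a zone. If $\rho=2$, the tight subspaces are spanned by zones with two consumers, so $m=1$. Only the exponents $0$, $\frac12$ and $1$ occur.

\subsection{Voltage limits}
Consider one unbranched feeder, with position $y$ measured as resistance from the substation. Let voltage limits bind at $0<s_1<\dots<s_{k-1}$, where $k\ge2$. An injection at $y$ changes the voltage at $s_i$ in proportion to $\min(y,s_i)$. The nodal prices are thus the values of
\[f(y)=\mu_0+\textstyle\sum_{i=1}^{k-1}\mu_i\min(y,s_i).\]
Put $s_0=0$ and $s_k=\infty$, and call $(s_i,s_{i+1})$ segment $i$. The function $f$ is affine on each segment and constant on the last. A consumer \emph{sees} $f$ if $f$ is nonzero at its position.

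Place two consumers at distinct points of every segment. For $f\neq0$, let $i(f)$ be the last index with $f(s_i)\neq0$. Both consumers in segment $i(f)$ see $f$. On a subspace $V$, the index $i(f)$ takes exactly $\dim V$ values, so $\nu(V)\ge2\dim V$.

If $i(f)\ge1$, some consumer in the preceding segment also sees $f$. Equality therefore forces the set of values to be $\{0,\dots,j-1\}$. The nonzero tight subspaces are exactly
\[V_j=\{f: f(s_i)=0\text{ for }j\le i<k\},\qquad j=1,\dots,k.\]
Hence $\rho=2$ and $m=k$. The least cost has order $\eps^{-k/(k+1)}$, although no single consumer is indispensable.

This order already applies to a pure load adjustment $r=(x_{\rm tot},0,\dots,0)$ with $x_{\rm tot}\neq0$. Indeed, $V_1$ is spanned by $1-\min(y,s_1)/s_1$, which has $\mu_0=1$, so \eqref{eq:cs} and the estimate \eqref{eq:small} in the Appendix apply.

\subsection{Redundancy does not ensure competition}
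Take $k=4$, and place $3,1,2,1$ consumers at distinct points of the four segments. Every $f\neq0$ is seen by at least three consumers. To check this, let $i$ be the first index with $f(s_i)\neq0$.
\begin{itemize}
\item If $i=0$, two consumers in segment $0$ see $f$. If the third does not, then $f(s_1)\neq0$, and one in segment $i(f)\ge1$ does.
\item If $i=1$, all three in segment $0$ see $f$.
\item If $i=2$, the one in segment $1$ sees $f$, as do both in segment $2$ or one in each of segments $2$ and $3$.
\item If $i=3$, all three in segments $2$ and $3$ see $f$.
\end{itemize}
Every requirement can thus be met after any two consumers withdraw. Nevertheless $\rho\le7/4$, and the least cost has order $1/\eps$.

\section{Conclusion}
For quadratic costs with public curvatures and fixed binding constraints, we have determined the least cost of truthful optimization-based balancing within a factor $O(k^2)$. Nodal-price intercept bidding attains this bound, and two integer-valued counts of the network, $\nu$ and $m$, fix its order when reserves are scarce. We do not claim that the factor $k^2$ is tight. Matching upper bounds for private curvatures or changing sets of binding constraints remain open. So does the least cost over all truthful mechanisms, which by Proposition~\ref{pr:curl} obeys a different law.

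\appendix
Replacing $x_n$ by $H_n^{1/2}x_n$ changes none of $M$, $\rho$, $m$ and $\cR$, so we take $H_n=I$ throughout. For $\eps>0$, put
\[S_n=K_n^{-1},\qquad B_n=S_n^{1/2}A_n^\top M^{-1/2},\qquad L_n=B_nB_n^\top.\]
The Woodbury identity gives $(I-L_n)^{-1}=I+S_n^{1/2}\Lambda_nS_n^{1/2}$. Thus \eqref{eq:fp} is equivalent to
\begin{equation}\label{eq:L}
L_n=\tfrac12I-E_n,\qquad E_n=\tfrac12S_n(2I-S_n)^{-1}.
\end{equation}
At a solution, $0\prec S_n\preceq I$ and $E_n\succeq S_n/4$. Moreover,
\begin{equation}\label{eq:sum}
\textstyle\sum_nB_n^\top B_n=I-\eps M^{-1},\qquad \sum_n\tr L_n\le k.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:fp}]
The iterates of Algorithm~\ref{alg} increase and are bounded by $I+A_n^\top A_n/\eps$. They therefore converge to a solution, which is unique by Proposition~\ref{pr:alg}. By \eqref{eq:var2}, each iterate is nonincreasing in $\eps$. Hence, as $\eps\downarrow0$, the matrices $S_n$ and $M$ decrease to limits $S_n^0$ and $M_0$.

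Let $V=\ker M_0$ and $k_n=\dim\ker S_n^0$. Since $M_0=\sum_nA_nS_n^0A_n^\top$, we have $\sum_nk_n\ge\nu(V)$. Form $\tilde S_n$ from $S_n$ by replacing its $k_n$ smallest eigenvalues by zero. Then $\tilde M=\sum_nA_n\tilde S_nA_n^\top$ tends to $M_0$. By \eqref{eq:L}, each removed eigenvalue contributes $\frac12+o(1)$ to $\tr L_n$. Thus
\[k\ge\textstyle\sum_n\tr L_n=\tr(\tilde MM^{-1})+\frac12\sum_nk_n+o(1).\]
For every $\gamma>0$ we eventually have $M\preceq M_0+\gamma I$. Letting $\eps\to0$ and then $\gamma\to0$ shows that
\[\liminf\tr(\tilde MM^{-1})\ge k-\dim V.\]
It follows that $\nu(V)\le2\dim V$, so $V=0$ when $\rho>2$.

Finally, $L_n\preceq I/2$ gives $M-A_nS_nA_n^\top\succeq M/2\succeq M_0/2$. Hence $K_n$ stays bounded, and \eqref{eq:fp} passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By truthfulness, $u_n$ is a maximum of affine functions of $b_n$, with subgradient $-x_n$. Identify $h\in\R^{d_n}$ with a change of $b_n$ alone. Since profits are nonnegative,
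\begin{equation}\label{eq:env}
u_n(b,r)\ge u_n(b,r)-u_n(b+h,r)=\!\int_0^1\! h^\top x_n(b+sh,r)\,ds.
\end{equation}

\noindent i) Fix $r$ with $\cR(r)<\infty$, and let $\Gamma>\cR(r)$. At $b=0$, all terms in \eqref{eq:bill} are nonnegative. Thus $\Gamma>0$, and both bills at $b=0$ are at most $2\Gamma$.

\emph{Step 1: the averaged mechanism.} Let $-W_r(b)$ be the optimal value of \eqref{eq:opt}. Then $W_r$ is convex with subgradient $-x(b,r)$, so the integral in \eqref{eq:env} equals $W_r(b)-W_r(b+h)$. Let bars denote averages over $r$ and $-r$, and add a constant so that $\bar W(0)=0$. We have $A\bar x+\bar z=0$ and, by convexity of $c$,
\begin{gather}
\bar u_n(b)\ge\bar W(b)-\bar W(b+h),\label{eq:rent}\\
\textstyle\sum_n\bar u_n+c(\bar x,\bar z)+b^\top\bar x\le\Gamma.\label{eq:budget}
\end{gather}
The second inequality implies $\|\bar x\|=O(1+\|b\|)$. Therefore $\bar W(b)\le-b^\top\bar x=O(1+\|b\|^2)$.

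\emph{Step 2: the comparison function.} With $K=\diag(K_n)$, let
\[Q(b)=\tfrac12b^\top(K+A^\top A/\eps)^{-1}b.\]
Stars denote the nodal market at $(b,0)$, and $c^*=c(x^*,z^*)$. Then $x^*=-\nabla Q(b)$. By \eqref{eq:var2} and a Schur complement, the $n$th diagonal block of $\nabla^2Q$ is
\[D_n=(K_n+\Lambda_n)^{-1}=(I+2\Lambda_n)^{-1}.\]
Using \eqref{eq:marketcost} and the fact that the nodal bill is zero at $r=0$, we get
\begin{equation}\label{eq:Q}
\min_{h\in\R^{d_n}}Q(b+h)=Q(b)-u_n^*,\quad \sum_nu_n^*+c^*=2Q(b).
\end{equation}

Let $\mathcal J$ be the set of $n$ with $\|\Lambda_n\|>\frac12$. For such $n$, $S_n$ has an eigenvalue below $\frac23$, so $\tr L_n>\frac14$ by \eqref{eq:L}. Hence $|\mathcal J|\le4k$ by \eqref{eq:sum}. For $n\notin\mathcal J$ we have $u_n^*\le\|x_n^*\|^2$, and so $\sum_{n\in\mathcal J}u_n^*\ge2Q-3c^*$. For $b\neq0$, put $y=c^*/Q$. The Cauchy--Schwarz inequality gives
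\begin{equation}\label{eq:slack}
\frac18\sum_n\Big(\frac{u_n^*}{Q}\Big)^2+\frac y2\ge\frac{\max(2-3y,0)^2}{32k}+\frac y2\ge\frac1{8k}.
\end{equation}

\emph{Step 3: touching from above.} Put $a=4\sqrt{k\Gamma}$. Since $c^*$ is a positive definite quadratic form in $b$, all small $\gamma>0$ satisfy $c^*\ge2\gamma Q$. For such $\gamma$, define
\[f(q)=2q+a\sqrt q+\gamma q^{1+\gamma}.\]
By Step~1, $\bar W-f\circ Q$ attains its maximum at some $\hat b$. Suppose that $\hat b\neq0$, and write $q=Q(\hat b)$ and $f'=f'(q)\ge2$.

At $\hat b$, every subgradient of $\bar W$ equals the gradient of $f\circ Q$. Hence $(\bar x,\bar z)=f'\cdot(x^*,z^*)$ and $\hat b^\top\bar x=-2qf'$. Maximality, \eqref{eq:rent} and \eqref{eq:Q} give
\begin{align*}
\bar u_n&\ge f(q)-f(q-u_n^*)\\
&\ge f'u_n^*+\frac{a(u_n^*)^2}{8q^{3/2}}-\gamma^2q^\gamma u_n^*.
\end{align*}
Here we used $1-\sqrt{1-s}\ge s/2+s^2/8$ and $1-(1-s)^{1+\gamma}\ge s$ for $s\in[0,1]$. Inserting this in \eqref{eq:budget} and using \eqref{eq:Q} yields
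\[\Gamma\ge\frac{a}{8q^{3/2}}\sum_n(u_n^*)^2+f'(f'-1)c^*-2\gamma^2q^{1+\gamma}.\]
Now $f'(f'-1)\ge a/(2\sqrt q)+\gamma q^\gamma$ and $c^*\ge2\gamma q$, so the last term is absorbed. By \eqref{eq:slack}, $\Gamma\ge a\sqrt q/(8k)$. That is, $q\le4k\Gamma$.

Convexity gives $\bar W(\hat b)\le2qf'$. The maximum of $\bar W-f\circ Q$ is therefore at most
\[2q+\gamma(1+2\gamma)q^{1+\gamma}\le8k\Gamma+o(1)\qquad(\gamma\to0).\]
If $\hat b=0$, the maximum is zero. Letting $\gamma\to0$, we obtain $\bar W\le2Q+a\sqrt Q+8k\Gamma$ everywhere. In particular,
\begin{equation}\label{eq:Wbound}
\bar W(b)\le24k\Gamma\quad\text{whenever }Q(b)\le4k\Gamma.
\end{equation}

\emph{Step 4: profits at $b=0$.} Let $(x,z)$ be the dispatch at $(0,r)$, and let $h\in\R^{d_n}$ satisfy $h^\top D_nh\le8k\Gamma$. By \eqref{eq:env}, \eqref{eq:Wbound} and the convexity of $W_r$,
\begin{align*}
2\Gamma&\ge u_n(0,-r)\ge W_{-r}(0)-W_{-r}(h)\\
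&=W_r(h)-W_r(0)-2\bar W(h)\ge-h^\top x_n-48k\Gamma.
\end{align*}
Maximizing over $h$ gives $x_n^\top D_n^{-1}x_n\le(50k\Gamma)^2/(8k\Gamma)$. We have $K_n=\frac12(D_n^{-1}+I)$ for all $n$, and $K_n\preceq\frac32I$ for $n\notin\mathcal J$. Thus \eqref{eq:var1} gives
\[r^\top M^{-1}r\le\frac12\sum_{n\in\mathcal J}x_n^\top D_n^{-1}x_n+3c(x,z)\le625k^2\Gamma+6\Gamma.\]
Letting $\Gamma\downarrow\cR(r)$ proves i).

\smallskip
\noindent ii) The condition $\cE(0,0)\le0$ forces $(x,z)=0$ at the origin. Let $(\dot x,\dot z)$ be the derivative of the dispatch there in the direction $(b,r)$, so that $A\dot x+\dot z=r$. With $F_n=-\partial x_n/\partial b_n$ at the origin, define
\[\kappa_n(\xi)=\tfrac12\|\xi\|^2+\sup_h\big(h^\top\xi-\tfrac12h^\top F_nh\big).\]
Apply \eqref{eq:env} at $(sb,sr)$ with increment $sh$. Together with \eqref{eq:bill}, it gives
\begin{equation}\label{eq:blow}
\liminf_{s\to0}\frac{\cE(sb,sr)}{s^2}\ge\sum_n\kappa_n(\dot x_n)+\frac{\|\dot z\|^2}{\eps}+b^\top\dot x.
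\end{equation}
Let $\theta$ be the largest number in $(0,1]$ with $\kappa_n(\xi)\ge\theta\xi^\top K_n\xi$ for all $n$ and $\xi$. It exists because $\kappa_n(\xi)\ge\frac12\|\xi\|^2$.

Take $r=0$, $b_n=-h$ and $b_i=0$ for $i\neq n$. Then $\xi=\dot x_n=F_nh$, and $\kappa_n(\xi)\ge\frac12\|\xi\|^2+\frac12h^\top\xi$. The left side of \eqref{eq:blow} is nonpositive, so \eqref{eq:var2} yields
\[h^\top\xi\ge\xi^\top G_n\xi,\qquad G_n=I+2\theta\Lambda_n.\]
By Cauchy--Schwarz, $h^\top F_nh=h^\top\xi\le h^\top G_n^{-1}h$. This holds for all $h$. Hence, for all $\xi$,
\[\kappa_n(\xi)\ge\tfrac12\xi^\top(I+G_n)\xi=\xi^\top\big(\theta K_n+(1-\theta)I\big)\xi.\]
Maximality forces $\theta=1$. Now apply \eqref{eq:blow} at $(0,\pm r)$ and use \eqref{eq:var1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:rate}]
The case $\rho>2$ follows from Lemma~\ref{le:fp}. Put $\tau=\eps\tr M^{-1}$. For a subspace $V$, let $P$ and $P_n$ be the orthogonal projectors onto $M^{1/2}V$ and $S_n^{1/2}A_n^\top V$. Then $P_nB_nP=B_nP$. By \eqref{eq:sum} and \eqref{eq:L},
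\begin{align*}
\dim V&=\textstyle\sum_n\|B_nP\|_F^2+\eps\tr(PM^{-1}),\\
\tfrac12\nu(V)&=\textstyle\sum_n\big(\|P_nB_n\|_F^2+\tr(P_nE_n)\big).
\end{align*}
Subtracting gives
\begin{multline}\label{eq:key}
\tau\ge\dim V-\tfrac12\nu(V)\\
+\textstyle\sum_n\big(\|P_nB_n(I-P)\|_F^2+\tr(P_nE_n)\big).
\end{multline}
If $\rho<2$, then $\tau\ge\frac12$. Since $M\succeq\eps I$, this case follows.

Now let $\rho=2$ and $\delta=\eps^{1/(m+1)}$. We must show that $\tau\asymp\delta$. We use two published results.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Call surjective maps $\pi_n:U\to Y_n$ a \emph{simple} family if $\sum_n\dim Y_n=2\dim U$ and $\sum_n\dim\pi_nU'>2\dim U'$ for all $0\neq U'\subsetneq U$. For a direct sum of simple families,
\[\textstyle\log\det\sum_n\pi_n^\top S_n\pi_n-\frac12\sum_n\log\det S_n\]
attains its infimum over $S_n\succ0$ \cite[Sections~5 and~7]{bcct}.
\item Let $X_1,\dots,X_p$ be real square matrices such that $\dim\sum_iX_iZ\ge\dim Z$ for every subspace $Z$. Then $\sum_iX_i\otimes T_i$ is invertible for some real square matrices $T_i$ of a common size \cite{iqs}. Its use for Brascamp--Lieb data follows \cite{ggow}.
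\end{enumerate}

\emph{Step 1: $\tau=O(\delta)$.} On the domain $0\prec S_n\prec2I$, define
\begin{multline}\label{eq:Psi}
\Psi_\eps(S)=\log\det\big(\eps I+\textstyle\sum_nA_nS_nA_n^\top\big)\\
-\textstyle\frac12\sum_n\log\det\big(S_n(I-S_n/2)\big).
\end{multline}
For $\eps>0$ it diverges at the boundary, and its stationarity condition is \eqref{eq:L}. Hence the solution $S^\eps$ of \eqref{eq:fp} is its minimizer. Also,
\begin{equation}\label{eq:gap}
\tau\le-\log\det(I-\eps M^{-1})=\Psi_\eps(S^\eps)-\Psi_0(S^\eps).
\end{equation}

Split $\R^k$ orthogonally into $U_1,\dots,U_{m+1}$ along \eqref{eq:chain}, with $U_{m+1}=V_m^\perp$. Split $\R^{d_n}$ likewise into $Y_{n,1},\dots,Y_{n,m+1}$ along the chain $A_n^\top V_j$. Then $A_n^\top$ is block upper triangular, and $\sum_n\dim Y_{n,j}=2\dim U_j$ for $j\le m$.

For $j\le m$, the $j$th diagonal blocks form a direct sum of simple families. To see this, write $V_j/V_{j-1}$ as a direct sum of minimal tight subspaces modulo $V_{j-1}$. Each is simple by minimality. Their images modulo $A_n^\top V_{j-1}$ are independent, since tightness of $V_j$ makes the dimensions add up. Let $(S_{n,j})_n$ attain the minimum $\psi_j$ in (a).

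The last diagonal blocks have index above $2$, because no tight subspace strictly contains $V_m$. By Lemma~\ref{le:fp}, the minimizers of their function $\Psi_\eps$ converge to a minimizer $(S_{n,m+1})_n$ of their $\Psi_0$. Denote the minimum by $\psi_{m+1}$. If $U_{m+1}=0$, the minimizer is the identity.

We claim that $\Psi_0(S)\ge\sum_j\psi_j$ for all $S$. Write $S_n=R_n^\top R_n$ with $R_n$ block upper triangular, and group the rows of $Z=\col(R_nA_n^\top)$ by level. Projecting the columns of level $j$ orthogonally to the earlier columns does not change their rows of level $j$. Thus
\[\det Z^\top Z\ge\textstyle\prod_j\det Z_{jj}^\top Z_{jj}.\]
Moreover, $\det S_n$ factors over the diagonal blocks of $R_n$. Also $S_n\succeq0\oplus\hat S_n$, where $\hat S_n$ is the Gram matrix of the last diagonal block, so $\det(I-S_n/2)\le\det(I-\hat S_n/2)$. These facts prove the claim.

Next, test $\Psi_\eps$ at $S_n=\bigoplus_j\delta^{m+1-j}S_{n,j}$. Divide the columns of level $j$ of $Z$ by $\delta^{(m+1-j)/2}$. The diagonal blocks become independent of $\delta$, and the other blocks become $O(\sqrt\delta)$. The rescaled term $\eps I$ is at most $\eps\delta^{-m}I=\delta I$. By Fischer's inequality, the determinant is at most the product of the determinants of its diagonal blocks. The extracted powers of $\delta$ cancel against those in $\det S_n$, by tightness. Hence $\min\Psi_\eps\le\sum_j\psi_j+O(\delta)$, and \eqref{eq:gap} gives $\tau=O(\delta)$.

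\emph{Step 2: $M=O(\tau)$ on $V_m$.} For $y\in A_n^\top V_m$, \eqref{eq:key} and $E_n\succeq S_n/4$ give $\|S_ny\|^2\le4\tau y^\top S_ny$. Cauchy--Schwarz then gives $y^\top S_ny\le4\tau\|y\|^2$. Since $M$ is bounded, $\eps=O(\tau)$ as well. Thus $v^\top Mv=O(\tau)$ for each fixed $v\in V_m$.

\emph{Step 3: an algebra for the tight subspaces.} Give $V_m$ the norm $\|\cdot\|_M$ and $A_n^\top V_m$ the norm $\|\cdot\|_{S_n}$. Choose orthonormal bases adapted to the chains, and let $\hat B_n$ be the matrix of $A_n^\top|_{V_m}$. It is block upper triangular. By \eqref{eq:key} for $V_1,\dots,V_m$, its off-diagonal blocks are $O(\sqrt\tau)$. Furthermore, $\|\hat B_n\|^2\le\frac12$ and $\sum_n\hat B_n^\top\hat B_n\succeq(1-\tau)I$.

Take any sequence $\eps\to0$, and pass to a subsequence with $\hat B_n\to\hat B_n^0$. As $\tau\to0$, taking traces on a subspace $U$ gives $\sum_n\dim\hat B_n^0U\ge2\dim U$.

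Consider the square matrices that send $(v_1,v_2)$ to $\hat B_n^0v_i$ in the $n$th block and to zero elsewhere, for all $n$ and $i=1,2$. Their images of a subspace $Z$ span $\bigoplus_n\hat B_n^0U$, where $U$ is spanned by the components of the vectors in $Z$. Since $\dim Z\le2\dim U$, (b) applies. It provides $T_n\in\R^{D\times2D}$ for which $\col(\hat B_n^0\otimes T_n)$ is invertible. Therefore the fixed map
\[\mathcal A_T=\col(A_n^\top|_{V_m}\otimes T_n)\]
is invertible, with bounded inverse in the chosen bases.

For every $T'$, view $\mathcal A_T^{-1}\mathcal A_{T'}$ as a $2D\times2D$ array of endomorphisms of $V_m$. Let $\mathfrak A$ be the unital algebra generated by all these entries. A subspace $U$ is invariant under $\mathfrak A$ exactly when $\mathcal A_T(U\otimes\R^{2D})$ contains every $\mathcal A_{T'}(U\otimes\R^{2D})$. The former has dimension $2D\dim U$, and the latter span a space of dimension $D\nu(U)$. So the invariant subspaces are exactly the tight ones.

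Consequently \eqref{eq:chain} is the socle series of $V_m$. If $\mathfrak J$ is the radical of $\mathfrak A$, then $V_j=\{v:\mathfrak J^jv=0\}$ \cite[\S15 and \S32]{af}. Hence there are $g_1,\dots,g_{m-1}\in\mathfrak J$ and $v_0\in V_m$ with
\[0\neq v=g_1\cdots g_{m-1}v_0\in V_1.\]

\emph{Step 4: $\delta=O(\tau)$.} In the chosen bases, each generator of $\mathfrak A$ is bounded and block upper triangular, with off-diagonal blocks $O(\sqrt\tau)$. Sums and products keep these properties. An element of $\mathfrak J$ maps $V_j$ into $V_{j-1}$, so its diagonal blocks vanish and its norm is $O(\sqrt\tau)$. With Step~2 we obtain, along the subsequence,
\begin{equation}\label{eq:small}
v^\top Mv=O(\tau^m).
\end{equation}
Since $\tau\ge\eps\|v\|^2/(v^\top Mv)$, it follows that $\eps=O(\tau^{m+1})$ there. Every sequence has such a subsequence, so $\delta=O(\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:curl}]
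Let $G\in\R^{4\times2}$ have rows $g_n^\top=(\cos\frac{n\pi}4,\sin\frac{n\pi}4)$, and choose $A\in\R^{2\times4}$ with $\ker A=\operatorname{range}G$. Any two $g_n$ are independent. Hence $\nu\ge3$ on lines and $\nu(\R^2)=4$, so $\rho=2$.

For $w\in\R^2$ with polar angle $\vartheta$, let $w^\perp$ be its rotation by $\pi/2$, and put $v(w)=\sin(8\vartheta)w^\perp$. Define $h_n$ by $h_n^\perp=g_n$, and write $w=s_nh_n+q_ng_n$. Then $\sum_ns_n^2=\sum_nq_n^2=2\|w\|^2$. Set
\[J(w)=\sum_n\int_0^{q_n}g_n^\top v(s_nh_n+qg_n)\,dq.\]
This function is continuous, homogeneous of degree two, and invariant under rotation by $\pi/4$. At $e_1=(1,0)$ only $n=1,3$ contribute, and
\[J(e_1)=\int_0^{\pi/4}\frac{\sin8\phi}{\cos^2\phi}\,d\phi=:-c_0<0.\]
The sign holds because $\cos^{-2}\phi$ increases on this interval.

Choose $\Phi$, smooth away from zero and with the same homogeneity and invariance, such that $|J+2\Phi|\le c_0\|w\|^2/4$. For small $\zeta>0$, let
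\[y(w)=w+\zeta\big(v(w)+\nabla\Phi(w)\big).\]
This map is Lipschitz, and $g_n^\top y$ increases in $q_n$ with slope at least $\frac12$. Define
\[U_n(w)=\max_{q_0}\int_{q_0}^{q_n}g_n^\top y(s_nh_n+qg_n)\,dq.\]
Taking $q_0=0$ changes this value by $O(\zeta^2\|w\|^2)$. Up to an error of that order,
\begin{align*}
w^\top y&=\|w\|^2+2\zeta\Phi(w),\\
\textstyle\sum_nU_n&=\|w\|^2+\zeta\big(J(w)+4\Phi(w)-2\|w\|^2\Phi(e_1)\big).
\end{align*}
Since $2\Phi(e_1)\ge3c_0/4$, a small fixed $\zeta$ gives
\[w^\top y-\textstyle\sum_nU_n\ge\zeta c_0\|w\|^2/4.\]

Now put $w=-G^\top b$ and dispatch $x=\theta Gy(w)+A^+r$, where $A^+$ is a right inverse of $A$ and $\theta>0$. Each $x_n$ decreases in $b_n$ and crosses zero. Let $u_n$ be the integral of $x_n$ from $b_n$ to that crossing, and pay $t_n=u_n+C_n(x_n)$. Then $u_n$ is nonnegative and convex in $b_n$, with derivative $-x_n$. So the mechanism is truthful.

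The slope bound gives $u_n\le\theta U_n+O(\|r\|\|w\|+\|r\|^2/\theta)$. In \eqref{eq:bill}, the term $b^\top A^+r$ cancels between $r$ and $-r$. For $\theta\le1$, the average bill is thus at most
\[-\tfrac14\theta\zeta c_0\|w\|^2+O\big(\theta^2\|w\|^2+\|r\|\|w\|+\|r\|^2/\theta\big).\]
For a small fixed $\theta$, its supremum over $w$ is $O(\|r\|^2)$.
\end{proof}

\end{document}
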